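# Secret Distortion Tests and the Penalty of I.I.D. Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guessing a finite-alphabet memoryless source within an additive distortion level $\Delta$ is studied, assuming that every source letter has a reproduction of distortion below $\Delta$. A guesser that draws the letters of its queries i.i.d. may pay a penalty in the exponent of the $\rho$-th guessing moment. It is shown that the verifier can impose this whole penalty on every guesser, synchronous or not, by testing the distortion on secret groups of coordinates or with secret weights. For a sublinear number of secret groups, a single-letter formula for the optimal exponent is given at every key rate. The largest penalty on $m$ letters is also determined, up to additive constants depending only on $\rho$. It is $\frac{\rho^2}{1+\rho}\log m$ in general, and $\rho\log\log m$ when every letter has a reproduction of zero distortion.

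## I. Introduction

Suppose that a verifier stores a memoryless sequence $X^n$ and accepts any query within distortion $\Delta$ of it. An attacker submits queries until one is accepted. Following Massey [1] and Arikan [2], security is measured by the $\rho$-th moment of the number of queries. Arikan and Merhav [3] found the smallest exponent $E$ of this moment.

Salamatian *et al.* [4] modeled botnets by asynchronous guessers, which draw their queries independently. Kuzuoka [5] brought distortion into this model and considered strategies in which even the letters of a query are i.i.d. Their best exponent $E^{\rm iid}$ is a min-max expression, and the corresponding max-min is $E$. The difference $E^{\rm iid}-E$ appears in [5] as a penalty that the attacker accepts in return for simplicity.

We ask whether the *verifier* can force this penalty on every attacker, and how much it would gain. The question is natural for biometric authentication, where an attacker may know the source and the tolerance but not how the matcher groups or weights the features.

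### A. Contributions

All results assume finite alphabets and $\Delta>\max_x\min_y d(x,y)$.

First, let a secret key split the coordinates into $o(n)$ groups, each tested at level $\Delta$. We determine the best exponent that the verifier can force as a function of the key rate (Theorem 1). It rises concavely from $E$ to exactly $E^{\rm iid}$. A single test with secret weights also approaches $E^{\rm iid}$ and cannot exceed it (Theorem 2). Thus i.i.d. guessing is minimax optimal, in exponent, when the weights are unknown.

Second, we determine the size of the gain. On $m$ letters,
$$E^{\rm iid}\le \frac{E+\rho^2\log m}{1+\rho}+(1+\rho)\log 2,$$
and this is tight up to $O(1+\rho)$ over the whole range of $E$ (Theorem 3). If every letter has a reproduction of zero distortion, the largest gain drops to $\rho\log\log m+O_\rho(1)$ (Theorem 4). Under Hamming distortion the gain is unbounded in $m$, and it is positive for every biased binary source at a suitable level (Theorem 5).

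### B. Related Work

The closest work is [5], which proves $E^{\rm iid}\ge E$ but does not estimate the difference. Cohen and Merhav [6] showed that $E$ is attainable without knowing the distortion measure; see [7] for a counterpart in compression. In their memoryless setting the same measure applies to all coordinates. Our results show that ignorance of coordinate-dependent weights does have a cost.

Weights known only to the encoder were studied in source coding by Martinian, Wornell and Zamir [8]. The rates $R_{\rm pub}$ and $R_{\rm sec}$ below are analogues of their rates with and without decoder knowledge. Harbuzova, Ordentlich and Polyanskiy [9] recently bounded the rate cost of an unknown quadratic metric. These two works concern compression rates, not guessing moments.

Our attack either guesses the whole key or ignores it. This pattern, and the random choice of a key-indexed family in the converse, are familiar from cipher systems [10]–[12]. Proposition 1 collects known parametric formulas [3], [13], [14]. The Hölder step in Theorem 2 is adapted from [2].

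### C. Organization

Section II fixes notation. Section III-A treats secret verifiers, and Section III-B treats the size of the gain. Section IV contains the proofs, with auxiliary facts deferred to the appendices. Section V discusses what remains open.

## II. Preliminary

Let $\mathcal X,\mathcal Y$ be finite alphabets and $m\triangleq\min\{|\mathcal X|,|\mathcal Y|\}\ge2$. Fix $\rho>0$, a positive distribution $P$ on $\mathcal X$, and a distortion measure $d:\mathcal X\times\mathcal Y\to[0,d_{\max}]$. We assume throughout that
$$\Delta>\Delta_0\triangleq\max_x\min_y d(x,y).$$
Logarithms are natural, and $X^n\sim P^n$. For a word $\mathbf x$, let $P_{\mathbf x}$ be its type and $\mathcal A(\mathbf x)$ the set of words of the same length within average distortion $\Delta$ of it.

For distributions $S$ on $\mathcal X$ and $Q$ on $\mathcal Y$, put
$$R(S,Q)\triangleq\min_V\sum_xS(x)D(V(\cdot|x)\Vert Q),$$
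where $V$ ranges over channels with $\sum_{x,y}S(x)V(y|x)d(x,y)\le\Delta$. Then $R(S)\triangleq\min_QR(S,Q)$ is the rate-distortion function. The exponents of [3] and [5] are
$$E=\max_S\,[\rho R(S)-D(S\Vert P)],\qquad E^{\rm iid}=\min_Q\sup_S\,[\rho R(S,Q)-D(S\Vert P)].$$
For $\lambda\ge0$, define
$$Z_x(\lambda,Q)\triangleq\sum_yQ(y)e^{-\lambda(d(x,y)-\Delta)},\qquad \Phi(\lambda,Q)\triangleq\sum_xP(x)Z_x(\lambda,Q)^{-\rho}.$$

**Proposition 1.** We have
$$R(S,Q)=\sup_{\lambda\ge0}\Big[-\sum_xS(x)\log Z_x(\lambda,Q)\Big],\tag{1}$$
$$e^{E}=\sup_{\lambda\ge0}\min_Q\Phi(\lambda,Q),\qquad e^{E^{\rm iid}}=\min_Q\sup_{\lambda\ge0}\Phi(\lambda,Q).\tag{2}$$

A proof is included in Appendix A. By (1), $R(S,Q)$ is convex in $Q$ and jointly lower semicontinuous. Also, $Q'\ge cQ$ implies $R(S,Q')\le R(S,Q)-\log c$. Hence the infima over $Q$ below are unchanged if $Q$ is required to be positive.

For each $x$, fix a letter $y(x)$ minimizing $d(x,\cdot)$. Let $U$ be uniform on the set of these letters, which has at most $m$ elements. Then $R(S,U)\le\log m$, so
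$$0\le E\le E^{\rm iid}\le\rho\log m.$$

## III. Main Results

### A. Secret Verifiers

**Definition 1.** A *secret verifier* holds a finite-valued random key, independent of $X^n$ and fixed during the attack.

- In a *partition verifier*, the key determines a partition of $\{1,\dots,n\}$ into groups. A query is accepted if its average distortion on every group is at most $\Delta$.
- In a *weighted verifier*, the key is a vector $\mathbf w\in[0,\infty)^n$. A query $\mathbf y$ is accepted if $\sum_iw_i(d(X_i,y_i)-\Delta)\le0$.

The guesser knows the design of the verifier but not the key. Let $G$ be the index of the first accepted query.

A *synchronous* strategy is an ordering of $\mathcal Y^n$. All answers before success are negative, so neither adaptivity nor randomization improves on the best ordering. An *asynchronous* strategy draws queries independently from one distribution on $\mathcal Y^n$. If $q$ is its acceptance probability given $X^n$ and the key, then [5, Theorem 2] and Lyapunov's inequality give
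$$\mathbb E[G^\rho]\le\lceil\rho\rceil!\;\mathbb E[q^{-\rho}].\tag{3}$$

**Definition 2.** With the convention $0\cdot\infty=0$, let
$$F(\theta,Q)\triangleq\sup_S\,[\theta\rho R(S)+(1-\theta)\rho R(S,Q)-D(S\Vert P)],$$
$$E^{\rm key}(\kappa)\triangleq\inf_{0\le\theta\le1}\ \inf_Q\,[\theta\rho\kappa+F(\theta,Q)].$$

**Theorem 1.** Let $\kappa\ge0$ and $|\mathcal Y|+1\le J_n=o(n)$. Then
$$\lim_{n\to\infty}\frac1n\log\ \sup_{\text{verifier}}\ \min_{\text{strategy}}\ \mathbb E[G^\rho]=E^{\rm key}(\kappa),$$
where the supremum is over partition verifiers with at most $e^{n\kappa}$ keys and at most $J_n$ groups. The limit is the same for synchronous and asynchronous strategies.

If $\kappa>0$, every exponent below $E^{\rm key}(\kappa)$ can be forced by verifiers with the following additional property. For each $\eta>0$, the probability over the key of rejecting a pair $(\mathbf x,\mathbf y)$ of average distortion at most $\Delta-\eta$ is exponentially small, uniformly in the pair.

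The last statement says that legitimate users with a fixed margin are still accepted.

**Corollary 1.** The function $E^{\rm key}$ is concave and nondecreasing. It equals $E$ at $\kappa=0$ and $E^{\rm iid}$ for $\kappa\ge\log m$. In particular, if $E^{\rm iid}>E$, every positive key rate gives a positive gain.

When the key is unrestricted, one test suffices.

**Theorem 2.** The following hold for weighted verifiers.

(a) For every $a<E^{\rm iid}$, there is a distribution $\mu$ on at most $|\mathcal Y|$ positive numbers such that secret weights drawn i.i.d. from $\mu$ force
$$\mathbb E[G^\rho]\ge\frac{e^{na}}{(1+n\log|\mathcal Y|)^\rho}$$
for every $n$ and every strategy.

(b) For every $a>E^{\rm iid}$, there is a $Q$ such that the asynchronous strategy $Q^n$ has $\mathbb E[G^\rho]\le e^{na}$ for all large $n$ and all weight vectors.

(c) If the weights are disclosed, an asynchronous strategy has $\mathbb E[G^\rho]\le e^{nE+o(n)}$, uniformly in the weights.

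*Remark 1.* For a fixed $\mu$, the pairs (letter, weight) form a memoryless source to which [3] applies. The new assertions are that optimizing $\mu$ gives $E^{\rm iid}$, and that no other law of the weights does better.

### B. Size of the Gain

**Theorem 3.** We always have
$$E^{\rm iid}\le\frac{E+\rho^2\log m}{1+\rho}+(1+\rho)\log2.\tag{4}$$
Conversely, let $m\ge2$ be an integer and $E_0\in[0,\rho\log m]$. There is an instance with a uniform source and $|\mathcal X|=|\mathcal Y|\le m$ such that
$$E\le E_0+(1+\rho),\qquad E^{\rm iid}\ge\frac{E_0+\rho^2\log m}{1+\rho}-2(1+\rho).$$

Taking $E_0=0$, and using $E\ge0$ in (4), gives the worst case.

**Corollary 2.** The supremum of $E^{\rm iid}-E$ over instances with at most $m$ letters is within $3(1+\rho)$ of $\frac{\rho^2}{1+\rho}\log m$.

Thus secrecy can raise a bounded exponent to about a fraction $\rho/(1+\rho)$ of the exponent $\rho\log m$ of exhaustive search. Under the usual normalization of $d$, the gain is much smaller, although still unbounded.

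**Theorem 4.** If $\min_yd(x,y)=0$ for all $x$, then
$$E^{\rm iid}-E\le\rho\log\big(2e\lceil\log2m\rceil\big).$$
Conversely, for every $m\ge16$ there is such an instance, with $d$ a metric on at most $m$ letters, for which $E^{\rm iid}-E\ge\rho\log\log m-O_\rho(1)$.

**Theorem 5.** Let $d$ be the Hamming distortion on $\{1,\dots,m\}$.

(a) Let $0<\Delta<1$ and $P(1)\ge\dots\ge P(m)$. Put $\sigma=\rho(1-\Delta)$ and $T_k=\sum_{x\ge k}P(x)$. Then
$$E=\sigma\log\max_k\,kT_k^{1/\sigma}+O(1),\qquad E^{\rm iid}=\sigma\log\sum_kT_k^{1/\sigma}+O(1),$$
with constants depending only on $\rho$ and $\Delta$. The largest gain is $\sigma\log\log m+O(1)$, and the Zipf source $P(x)\propto x^{-1-\sigma}$ attains it up to $O(1)$.

(b) Let $m=2$ and let $P$ be nonuniform. Choose $\Delta\in(0,1/2)$ so that the binary entropy $h(\Delta)$ equals the Rényi entropy $H_{1/(1+\rho)}(P)$. Then $E=0<E^{\rm iid}$.

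## IV. Proofs

We use three lemmas, proved in Appendix B. Let $\Omega_\ell$ be the distribution on $\mathcal Y^\ell$ that chooses a type uniformly and then a word of that type uniformly.

**Lemma 1.** For $\theta\in[0,1]$, positive $Q$ and $\varepsilon>0$, there is a $C\ge1$ such that, for all $\ell\ge1$,
$$\mathbb E\Big[\Omega_\ell(\mathcal A(X^\ell))^{-\theta\rho}\,Q^\ell(\mathcal A(X^\ell))^{-(1-\theta)\rho}\Big]\le Ce^{\ell(F(\theta,Q)+\varepsilon)}.$$

**Lemma 2.** Let $g_s:\mathcal C\to(-\infty,\infty]$ be a family of lower semicontinuous convex functions on a compact convex set of dimension $r$. Suppose that they are all finite on a nonempty convex set $\mathcal C_0\subseteq\mathcal C$. If $\inf_{\mathcal C}\sup_sg_s>a$, then some convex combination of at most $r+1$ of them is at least $a$ everywhere on $\mathcal C_0$.

**Lemma 3.** Let $T$ be a random element of a finite set $\mathcal T$, and let $\mathcal F$ be a finite family of functions $f:\mathcal T\to[0,b_f]$. For every $M$ there are $t_1,\dots,t_M\in\mathcal T$ such that
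$$\frac1M\sum_{k=1}^Mf(t_k)\le2\,\mathbb E[f(T)]+\frac{b_f\log(2|\mathcal F|)}M\qquad\text{for all }f\in\mathcal F.$$

### A. Proof of Theorem 1

*The attack.* Fix $\theta$, a positive $Q$, and a verifier with $M\le e^{n\kappa}$ keys. With probability $1/2$, draw the query from $Q^n$. Otherwise, choose a key uniformly and fill its groups independently, using $\Omega_\ell$ on a group of size $\ell$.

Suppose that the true key splits the source into subwords $\mathbf x_j$ of lengths $\ell_j$. The acceptance probability satisfies
$$\begin{aligned}q&\ge\frac12\max\Big\{\frac1M\prod_j\Omega_{\ell_j}(\mathcal A(\mathbf x_j)),\ \prod_jQ^{\ell_j}(\mathcal A(\mathbf x_j))\Big\}\\&\ge\frac{1}{2M^{\theta}}\prod_j\Omega_{\ell_j}(\mathcal A(\mathbf x_j))^\theta\,Q^{\ell_j}(\mathcal A(\mathbf x_j))^{1-\theta}.\end{aligned}$$
Given the key, the subwords are independent. Lemma 1 therefore gives
$$\mathbb E[q^{-\rho}]\le2^\rho C^{J_n}e^{n(\theta\rho\kappa+F(\theta,Q)+\varepsilon)}.$$
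The upper bound follows from (3) and $J_n=o(n)$.

*The verifier.* Fix $a<E^{\rm key}(\kappa)$. The construction has three steps.

*Step 1: choosing the group statistics.* Let $\mathcal C$ be the set of $u\in[0,\infty)^{\mathcal Y}$ with $|u|\triangleq\sum_yu(y)\le1$. Define
$$g_S(u)=\rho(1-|u|)(\kappa+R(S))+\rho|u|\,R(S,u/|u|)-D(S\Vert P),$$
where the middle term is zero at $u=0$. That term is the perspective of a nonnegative, lower semicontinuous convex function. Hence $g_S$ is convex and lower semicontinuous. It is finite on the convex set $\mathcal C_0$ consisting of $0$ and the positive vectors in $\mathcal C$.

Substituting $u=(1-\theta)Q$ shows that $\inf_u\sup_Sg_S(u)=E^{\rm key}(\kappa)$. By Lemma 2, there are $J\le|\mathcal Y|+1$ distributions $S_j$ and a positive probability vector $(\mu_j)$ with $\sum_j\mu_jg_{S_j}\ge a$ on $\mathcal C_0$. Put
$$R_{\rm pub}=\sum_j\mu_jR(S_j),\quad R_{\rm sec}=\min_Q\sum_j\mu_jR(S_j,Q),\quad \bar D=\sum_j\mu_jD(S_j\Vert P),$$
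and let $R_*=\min\{\kappa+R_{\rm pub},R_{\rm sec}\}$. Evaluating at $u=0$ and at all positive distributions $u=Q$ gives
$$\rho R_*-\bar D\ge a.\tag{5}$$

*Step 2: the success probability of one query.* Choose sizes $n_j$ summing to $n$ with $n_j/n\to\mu_j$, and types $S_{j,n}\to S_j$ of length $n_j$. Let $\mathcal T$ be the set of partitions into labeled groups of these sizes, and let $T$ be uniform on $\mathcal T$.

For $t\in\mathcal T$, let $\mathcal B(t)$ consist of the source words having type $S_{j,n}$ on group $j$ for every $j$. Its probability is $e^{-n\bar D+o(n)}$ and does not depend on $t$. Let $f_{\mathbf y}(t)$ be the fraction of words in $\mathcal B(t)$ for which $\mathbf y$ is accepted under $t$.

We use two facts. First, Chernoff's bound and (1) give $Q^\ell(\mathcal A(\mathbf x))\le e^{-\ell R(P_{\mathbf x},Q)}$. Second, the uniform distribution on the words of type $Q$ and length $\ell$ is pointwise at most $(\ell+1)^{|\mathcal Y|}Q^\ell$ [15].

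Permutations within the groups act transitively on $\mathcal B(t)$. So $f_{\mathbf y}(t)$ is the probability of acceptance, for one fixed $\mathbf x\in\mathcal B(t)$, after $\mathbf y$ is permuted uniformly within each group. The two facts and $R(S,Q)\ge R(S)$ give
$$f_{\mathbf y}(t)\le(n+1)^{J|\mathcal Y|}e^{-\sum_jn_jR(S_{j,n})}\le e^{-nR_{\rm pub}+o(n)}.\tag{6}$$

Likewise, permutations of all $n$ coordinates act transitively on the pairs $(t,\mathbf x)$ with $\mathbf x\in\mathcal B(t)$. So $\mathbb E[f_{\mathbf y}(T)]$ is the probability of acceptance, for one fixed pair, after $\mathbf y$ is permuted uniformly as a whole. Hence
$$\mathbb E[f_{\mathbf y}(T)]\le(n+1)^{|\mathcal Y|}e^{-\sum_jn_jR(S_{j,n},P_{\mathbf y})}\le e^{-nR_{\rm sec}+o(n)}.\tag{7}$$
The last inequalities in (6) and (7) hold uniformly in $\mathbf y$, by joint lower semicontinuity of $R(S,Q)$ and compactness of the set of distributions $Q$.

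*Step 3: selecting the keys.* Let $M=\lfloor e^{n\kappa}\rfloor$. Let $\mathcal F$ contain all the functions $f_{\mathbf y}$. For each pair $(\mathbf x,\mathbf y)$, let it also contain the indicator that $t$ rejects the pair. Then $\log|\mathcal F|=O(n)$. Take $t_1,\dots,t_M$ from Lemma 3, and use the partition $t_K$ with a uniform key $K$.

Condition on the event $X^n\in\mathcal B(t_K)$. The key remains uniform, and $X^n$ is uniform on $\mathcal B(t_K)$. By (6), (7) and Lemma 3, every query then succeeds with probability at most $p_n=e^{-nR_*+o(n)}$. Under any ordering, the union bound shows that $G>1/(2p_n)$ with conditional probability at least $1/2$. By (5),
$$\mathbb E[G^\rho]\ge e^{-n\bar D+o(n)}\cdot\tfrac12(2p_n)^{-\rho}\ge e^{na-o(n)}.$$

Finally, consider a pair of average distortion at most $\Delta-\eta$. By Hoeffding's inequality for sampling without replacement [16], $T$ rejects it with probability at most $\sum_j\exp(-2n_j\eta^2/d_{\max}^2)$. By Lemma 3, the fraction of rejecting keys is at most twice this sum plus $O(n)/M$. This is exponentially small when $\kappa>0$. ∎

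*Proof of Corollary 1.* The function $E^{\rm key}$ is an infimum of nondecreasing affine functions. Since $F(\theta,Q)\ge E=F(1,Q)$, its value at zero is $E$. Taking $\theta=0$ gives $E^{\rm key}\le E^{\rm iid}$. If $\kappa\ge\log m$, then $\kappa+R(S)\ge R(S,U)$, and convexity gives
$$\theta(\kappa+R(S))+(1-\theta)R(S,Q)\ge R(S,\theta U+(1-\theta)Q).$$
Hence $E^{\rm key}(\kappa)\ge E^{\rm iid}$. The last assertion follows from concavity. ∎

### B. Proof of Theorem 2

(a) Apply Lemma 2 to the functions $\Phi(\lambda,\cdot)$, $\lambda>0$, on the simplex of dimension $|\mathcal Y|-1$. By (2) and continuity at $\lambda=0$, we obtain a distribution $\mu$ on at most $|\mathcal Y|$ positive numbers such that
$$\Lambda\triangleq\min_Q\mathbb E[\Phi(W,Q)]\ge e^a,\qquad W\sim\mu.$$
Let $Q^*$ be a minimizer. For $(X,W)\sim P\times\mu$, put $Z=Z_X(W,Q^*)$, so that $\mathbb E[Z^{-\rho}]=\Lambda$. The derivative of the objective at $Q^*$ toward the point mass at $y$ is nonnegative. This means that
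$$\mathbb E\big[Z^{-1-\rho}e^{-W(d(X,y)-\Delta)}\big]\le\Lambda\qquad\text{for all }y.$$

Put $\Pi=\prod_iZ_{X_i}(W_i,Q^*)$. The indicator $I_{\mathbf y}$ that $\mathbf y$ is accepted is at most $\prod_ie^{-W_i(d(X_i,y_i)-\Delta)}$. By independence, $\mathbb E[\Pi^{-1-\rho}I_{\mathbf y}]\le\Lambda^n$.

For an ordering $\mathbf y_1,\mathbf y_2,\dots$, we have $1/G\le\sum_kI_{\mathbf y_k}/k$. Thus
$$\mathbb E[\Pi^{-1-\rho}/G]\le(1+n\log|\mathcal Y|)\Lambda^n.$$
Hölder's inequality gives
$$\Lambda^n=\mathbb E[\Pi^{-\rho}]\le\mathbb E[\Pi^{-1-\rho}/G]^{\frac\rho{1+\rho}}\;\mathbb E[G^\rho]^{\frac1{1+\rho}},$$
and (a) follows.

(b) The strategy $Q^n$ is permutation invariant, so we may assume $w_1\ge\dots\ge w_n$. Set $w_{n+1}=0$, $\ell=\lceil\sqrt n\rceil$ and $n_0=\lceil\ell d_{\max}/(\Delta-\Delta_0)\rceil$. Cut the coordinates after the first $n_0$ into at most $\ell$ consecutive groups, each of size at most $\ell$.

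Suppose that $y_i=y(x_i)$ for $i\le n_0$ and that every group has average distortion at most $\Delta$. Then all partial sums $s_k=\sum_{i\le k}(d(x_i,y_i)-\Delta)$ are nonpositive. This is clear for $k\le n_0$. For $k>n_0$, complete groups contribute at most zero, so $s_k\le-n_0(\Delta-\Delta_0)+\ell d_{\max}\le0$. The query is therefore accepted, since
$$\sum_iw_i(d(x_i,y_i)-\Delta)=\sum_k(w_k-w_{k+1})s_k\le0.$$

Choose a positive $Q$ and $\varepsilon>0$ with $F(0,Q)+\varepsilon<a$. Lemma 1 with $\theta=0$ gives
$$\mathbb E[q^{-\rho}]\le\big(\min_yQ(y)\big)^{-\rho n_0}\,C^\ell\,e^{n(F(0,Q)+\varepsilon)}.$$
Since $n_0$ and $\ell$ are $O(\sqrt n)$, (3) proves (b).

(c) The guesser now knows the groups used in (b). It draws the first $n_0$ letters uniformly and fills each group from the distribution $\Omega$ of its length. The same calculation with $\theta=1$ applies, and $F(1,Q)=E$. ∎

### C. Proof of Theorem 3

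*Upper bound.* Put $\epsilon_x=\Delta-d(x,y(x))>0$ and write
$$Z_x(\lambda,Q)=e^{\lambda\epsilon_x}Y_x(\lambda,Q).$$
The function $Y_x$ is nonincreasing in $\lambda$ and linear in $Q$, and $Y_x(\lambda,U)\ge1/m$.

The function $\Psi(\lambda)=\mathbb E[e^{-\rho\lambda\epsilon_X}]$ decreases continuously from $1$ to $0$. For an integer $L\ge1$, define $\lambda_0<\dots<\lambda_L$ by $\Psi(\lambda_k)=1-k/(L+1)$. By (2), there are distributions $Q_k$ with $\Phi(\lambda_k,Q_k)\le e^E$. Set
$$Q=\frac12U+\frac1{2L}\sum_{k=1}^LQ_k.\tag{8}$$
Then $Y_x(\lambda,Q)\ge1/(2m)$ for all $\lambda$, and $\Phi(\lambda_k,Q)\le(2L)^\rho e^E$ for $1\le k\le L$. For $\lambda\in[\lambda_{k-1},\lambda_k]$,
$$\begin{aligned}\Phi(\lambda,Q)&=\mathbb E\big[e^{-\rho\lambda_k\epsilon_X}Y_X(\lambda,Q)^{-\rho}\big]+\mathbb E\big[(e^{-\rho\lambda\epsilon_X}-e^{-\rho\lambda_k\epsilon_X})Y_X(\lambda,Q)^{-\rho}\big]\\&\le\Phi(\lambda_k,Q)+(2m)^\rho\big(\Psi(\lambda)-\Psi(\lambda_k)\big)\\&\le(2L)^\rho e^E+\frac{(2m)^\rho}{L+1}.\end{aligned}$$
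For $\lambda\ge\lambda_L$, we have $\Phi(\lambda,Q)\le(2m)^\rho\Psi(\lambda_L)$, which is the last term alone.

Let $r=(m^\rho e^{-E})^{1/(1+\rho)}\ge1$ and take $L=\lfloor r\rfloor$. Each of the two terms is at most
$$2^\rho m^\rho/r=2^\rho\exp\frac{E+\rho^2\log m}{1+\rho}.$$
Together with (2), this proves (4).

*Tightness.* Let $r=(m^\rho e^{-E_0})^{1/(1+\rho)}\in[1,m]$, $L=\lceil r\rceil$ and $N=\lfloor m/L\rfloor$. Then $r\le L\le2r$ and $m/2\le LN\le m$. Let $\mathcal X=\mathcal Y$ consist of $L$ classes of $N$ letters, and let $P$ be uniform.

Put $\Delta=1$ and $B=\log2m>1$. For $x$ in class $k\in\{1,\dots,L\}$, define
$$d(x,x)=1-B^{-2k},\qquad d(x,y)=1+B^{1-2k}\quad(y\ne x).$$
With $u_k=\lambda B^{-2k}$, we have
$$Z_x(\lambda,Q)=Q(x)e^{u_k}+(1-Q(x))e^{-Bu_k}.$$

Fix $\lambda$. At most one class satisfies $1/B<u_k<B$. Select that class, or any class if there is none. Let $Q$ be the average of the uniform distributions on the selected class and on the whole alphabet.

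On the selected class, $Z_x\ge1/(2N)$. On any other class, either $u_k\le1/B$ and $Z_x\ge1/e$, or $u_k\ge B$ and $Z_x\ge e^B/(2m)=1$. By (2),
$$e^E\le e^\rho+(2N)^\rho/L\le e^\rho+2^\rho m^\rho/r^{1+\rho}\le2e^{\rho+E_0}.$$

Now fix any $Q$. Some class $k$ has $Q$-mass at most $1/L$. Choose $\lambda$ so that $u_k=1$. The average of $Z_x$ over this class is at most $e/(LN)+1/(2m)<6/m$. By Jensen's inequality,
$$\Phi(\lambda,Q)\ge\frac{(m/6)^\rho}L\ge\frac1{2\cdot6^\rho}\exp\frac{E_0+\rho^2\log m}{1+\rho}.$$
By (2), this gives the stated bound on $E^{\rm iid}$. ∎

### D. Proof of Theorem 4

*Upper bound.* Here $\epsilon_x=\Delta$ for all $x$. Use (8) with $L=\lceil\log2m\rceil$ and the points $\lambda_k=k/\Delta$. For $\lambda\in[\lambda_{k-1},\lambda_k]$, monotonicity of $Y_x$ gives $Z_x(\lambda,Q)\ge Z_x(\lambda_k,Q)/e$. Hence $\Phi(\lambda,Q)\le(2eL)^\rho e^E$. For $\lambda\ge\lambda_L$, we have $Z_x\ge e^L/(2m)\ge1$, so $\Phi\le1$. Now apply (2).

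*Tightness.* Let $L=\lfloor\log_4m\rfloor-1$ and $\Delta=1$. For $k=1,\dots,L$, let class $k$ have $4^k$ equally likely letters and total probability $c\,2^{-k\rho}$, where $c$ normalizes. Distinct letters are at distance $2$ within a class and $L+2$ otherwise. If $x$ lies in class $k$, and this class has $Q$-mass $q_k$, then
$$Z_x=Q(x)e^\lambda+(q_k-Q(x))e^{-\lambda}+(1-q_k)e^{-(L+1)\lambda}.$$

Given $Q$, choose $k$ with $q_k\le1/L$ and put $\lambda=k\log2$. The class average of $Z_x$ is at most $3\cdot2^{-k}/L$. Jensen's inequality gives $e^{E^{\rm iid}}\ge c(L/3)^\rho$.

Given $\lambda=s\log2$, take $Q$ uniform within classes, with $q_k\propto2^{-|s-k|/2}$. The normalizing sum is at most $2/(1-2^{-1/2})<7$. Therefore
$$Z_x\ge q_k\max\{4^{-k}2^s,2^{-s}\}\ge\tfrac17\,2^{-k+|s-k|/2}.$$
Summing over the classes gives $e^E\le2c\,7^\rho/(1-2^{-\rho/2})$. Hence $E^{\rm iid}-E\ge\rho\log L-O_\rho(1)$. ∎

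### E. Proof of Theorem 5

(a) With $A=e^\lambda$, we have $\Phi=A^\sigma\mathbb E[(1+(A-1)Q(X))^{-\rho}]$. Thus $2^{-\rho}\tilde\Phi\le\Phi\le\tilde\Phi$, where
$$\tilde\Phi(A,Q)=A^\sigma\,\mathbb E\big[\min\{1,(AQ(X))^{-\rho}\}\big].$$
Put $N_\infty=\max_kk^\sigma T_k$ and $N_1=(\sum_kT_k^{1/\sigma})^\sigma$.

Let $q_k$ be the $k$-th largest value of $Q$. Then $q_k\le1/k$ and $\Pr\{Q(X)\le q_k\}\ge T_k$. So $\tilde\Phi(A,Q)\ge A^\sigma T_k$ whenever $1\le A\le1/q_k$. Taking $A=k$ gives $e^E\ge2^{-\rho}N_\infty$. Letting $A\to1/q_k$ gives $q_k\ge(T_k/\sup_A\tilde\Phi)^{1/\sigma}$, and summing over $k$ yields $e^{E^{\rm iid}}\ge2^{-\rho}N_1$.

For the upper bounds, suppose that $\Pr\{\xi<t\}\le ct^\tau$ for all $t>0$, with $\tau<\rho$. Then
$$\mathbb E[\min\{1,\xi^{-\rho}\}]=\int_0^1\Pr\{\xi<v^{-1/\rho}\}\,dv\le\frac c{1-\tau/\rho}.\tag{9}$$
First take $Q(x)=(T_x/N_1)^{1/\sigma}$. Since $\Pr\{T_X\le v\}\le v$, (9) applies to $\xi=AQ(X)$ with $c=N_1A^{-\sigma}$ and $\tau=\sigma$. Hence $e^{E^{\rm iid}}\le N_1/\Delta$.

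Next fix $A$, put $\beta=1-\Delta/2$, and take $Q(x)\propto x^{-\beta}$ on the letters $x\le A$. The normalizing sum is at most $2A^{1-\beta}/\Delta$, so
$$\max\{1,AQ(x)\}\ge(\Delta/2)\max\{1,(A/x)^\beta\}\qquad\text{for all }x.$$
Since $\Pr\{X>v\}\le N_\infty v^{-\sigma}$, (9) applies to $\xi=(A/X)^\beta$ with $c=N_\infty A^{-\sigma}$ and $\tau=\sigma/\beta$. Hence $e^E\le(2/\Delta)^{1+\rho}N_\infty$.

Finally, $N_1\le N_\infty(\sum_{k\le m}1/k)^\sigma$. For the Zipf source, $k^\sigma T_k$ is bounded above for all $k$ and bounded away from zero for $k\le m/2$, with constants depending only on $\sigma$. So this inequality is tight up to a constant factor.

(b) Since $R(S)=\max\{0,H(S)-h(\Delta)\}$, we have $E=\rho\max\{0,H_{1/(1+\rho)}(P)-h(\Delta)\}=0$. Suppose that $E^{\rm iid}=0$. By (2), some $Q$ satisfies $\Phi(\lambda,Q)\le1$ for all $\lambda\ge0$.

Label the letters $\pm1$ so that $P(x)\propto e^{ax}$ with $a>0$, and put $b=a/(1+\rho)$. At $e^\lambda=(1-\Delta)/\Delta$, we have $Z_x=e^{h(\Delta)}\tilde Q(x)$, where $\tilde Q(x)=(1-\Delta)Q(x)+\Delta Q(-x)$. Hölder's inequality gives $\Phi\ge1$ there, with equality only if $\tilde Q(x)\propto e^{bx}$. Hence $Q$ has mean $\tanh b/(1-2\Delta)$.

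Since $\Phi(0,Q)=1$, we also need $\partial_\lambda\Phi(0,Q)=\rho(\mathbb E_{P\times Q}[d]-\Delta)\le0$. As $P$ has mean $\tanh a$, this says that
$$(1-2\Delta)^2\le\tanh a\,\tanh b.\tag{10}$$

We show that (10) is false. The function
$$\psi(v)=\log2-h\Big(\frac{1-\sqrt v}2\Big)=\sum_{k\ge1}\frac{v^k}{2k(2k-1)}$$
is increasing and convex on $[0,1]$, and $\psi(\tanh^2t)=t\tanh t-\log\cosh t$. By the choice of $\Delta$,
$$\psi\big((1-2\Delta)^2\big)=\frac{b\log\cosh a-a\log\cosh b}{a-b}=\frac{ab}{a-b}\int_b^a\psi(\tanh^2t)\frac{dt}{t^2}.$$
The right side equals $\mathbb E[\psi(\gamma(s)^{-2})]$, where $\gamma(s)=\coth(1/s)$ and $s$ is uniform on $[1/a,1/b]$. Jensen's inequality gives $(1-2\Delta)^2\ge\mathbb E[\gamma(s)^{-2}]$.

The derivative $\gamma'(s)=(s\sinh(1/s))^{-2}$ is strictly increasing. So $\gamma$ lies strictly below its chord $\bar\gamma$ inside the interval, and
$$\mathbb E[\gamma(s)^{-2}]>\mathbb E[\bar\gamma(s)^{-2}]=\frac1{\gamma(1/a)\gamma(1/b)}=\tanh a\,\tanh b.$$
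This contradicts (10). ∎

## V. Concluding Remarks

The penalty of i.i.d. guessing was identified with the value, to the verifier, of keeping its groups or weights secret. Its worst case was determined up to additive constants. Three limitations remain.

- The key-rate formula is proved for partition verifiers. For a single weighted test, only disclosed weights and unrestricted keys are settled.
- The additive constants in Theorems 3–5 are not optimized.
- The gain concerns guessing moments, which are governed by atypical source words. No claim is made about the typical number of queries.

## Appendix A: Proof of Proposition 1

The channels supported on the support of $Q$ form a compact convex set. The minimax theorem therefore gives
$$R(S,Q)=\sup_{\lambda\ge0}\min_V\sum_xS(x)\Big[D(V(\cdot|x)\Vert Q)+\lambda\sum_yV(y|x)(d(x,y)-\Delta)\Big].$$
The Gibbs variational formula evaluates the minimum and yields (1). The same formula gives
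$$\log\Phi(\lambda,Q)=\max_S\Big[-\rho\sum_xS(x)\log Z_x(\lambda,Q)-D(S\Vert P)\Big].$$
The expression for $E^{\rm iid}$ follows by exchanging two suprema.

The last bracket is continuous, convex in $Q$, and concave in each of $\lambda$ and $S$ separately. Two more applications of the minimax theorem turn $\max_S\min_Q\sup_\lambda$ first into $\sup_\lambda\max_S\min_Q$ and then into $\sup_\lambda\min_Q\max_S$. This is the expression for $E$. ∎

## Appendix B: Proofs of the Lemmas

*Proof of Lemma 1.* Let $\mathbf x$ have type $S$ and length $\ell$, and let $V$ meet the distortion constraint. Round each count $\ell S(x)V(y|x)$ down, and assign the remainder for $x$ to the letter $y(x)$. The resulting conditional type $V'$ still meets the constraint, and the joint distribution changes by $O(1/\ell)$.

Consider the words of conditional type $V'$ given $\mathbf x$. Up to polynomial factors, their probability is at least $e^{-\ell I(S,V')}$ under $\Omega_\ell$, and at least $\exp\{-\ell\sum_xS(x)D(V'(\cdot|x)\Vert Q)\}$ under $Q^\ell$ [15]. Since $Q$ is positive, both exponents are uniformly continuous functions of the joint distribution. Choosing $V$ optimally in each case gives, uniformly in $\mathbf x$,
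$$\Omega_\ell(\mathcal A(\mathbf x))\ge e^{-\ell R(S)-o(\ell)},\qquad Q^\ell(\mathcal A(\mathbf x))\ge e^{-\ell R(S,Q)-o(\ell)}.$$
There are polynomially many types $S$, each of probability at most $e^{-\ell D(S\Vert P)}$. The expectation in the lemma is thus finite for every $\ell$ and at most $e^{\ell F(\theta,Q)+o(\ell)}$. ∎

*Proof of Lemma 2.* The compact convex sets $\{g_s\le a\}$ have empty intersection. By Helly's theorem, so do at most $r+1$ of them. For these indices, the convex system $g_s<a$ has no solution in $\mathcal C_0$. The theorem of the alternative for convex inequalities [17, Section 21] gives the required convex combination. ∎

*Proof of Lemma 3.* Draw independent copies $T_1,\dots,T_M$ of $T$. Since $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E\Big[\exp\sum_kf(T_k)/b_f\Big]\le\exp\big(2M\,\mathbb E[f(T)]/b_f\big).$$
By Markov's inequality, the claimed bound fails for a given $f$ with probability at most $1/(2|\mathcal F|)$. A union bound over $\mathcal F$ finishes the proof. ∎

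## References

[1] J. L. Massey, "Guessing and entropy," *Proc. IEEE ISIT*, 1994.

[2] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[3] E. Arikan and N. Merhav, "Guessing subject to distortion," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, and M. Médard, "Why botnets work: Distributed brute-force attacks need no synchronization," *IEEE Trans. Inf. Forensics Security*, vol. 14, 2019.

[5] S. Kuzuoka, "Asynchronous guessing subject to distortion," arXiv:2012.04901.

[6] A. Cohen and N. Merhav, "Universal randomized guessing subject to distortion," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[7] A. Mahmood and A. B. Wagner, "Lossy compression with universal distortion," arXiv:2110.07022.

[8] E. Martinian, G. W. Wornell, and R. Zamir, "Source coding with distortion side information," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

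[9] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790.

[10] N. Merhav and E. Arikan, "The Shannon cipher system with a guessing wiretapper," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[11] C. Schieler and P. Cuff, "The henchman problem: Measuring secrecy by the minimum distortion in a list," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] I. Issa and A. B. Wagner, "Measuring secrecy by the probability of a successful guess," arXiv:1507.02342.

[13] S. Tridenski and R. Zamir, "Exponential source/channel duality," arXiv:1701.07695.

[14] Y. Jitsumatsu, "Computing the optimal error exponential function for fixed-length lossy coding in discrete memoryless sources," arXiv:2304.11558.

[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

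[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
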